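# Base Station Placement for Sensor Network Capacity: A Constant-Factor Approximation for Any Number of Base Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amount of data that an energy-limited sensor network can deliver depends on where its base stations are. The known approximation scheme for this problem takes time exponential in the number $M$ of base stations. This paper gives algorithms that are polynomial in $M$, for weighted capacity under multi-hop routing with no lower bounds on the sensing rates. With $M$ base stations, a deterministic algorithm attains $1/27$ of the optimum. With $O(M\varepsilon^{-3}\log(2/\varepsilon))$ base stations, a randomized algorithm attains an expected $1-\varepsilon$ of the $M$-station optimum, whatever the size of the network. With $kM$ base stations and the lifetime requirement relaxed by a factor $O(k/\varepsilon)$, the expected fraction is $1-e^{-k}-\varepsilon$. We show that for fixed $k$ it is NP-hard to improve on $1-e^{-k}$ by any constant, even in the plane and under any constant relaxation of lifetime, when weights and energies may span an exponential range. The algorithms rest on a rounding theorem for single-commodity flows with one linear packing constraint per node, whose value need not be submodular in the set of sinks.

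**Keywords:** Base station placement, network capacity, wireless sensor networks, approximation algorithm, randomized rounding, complexity

## 1. Introduction

A sensor spends energy on every bit that it sends or relays, and the price of a bit grows quickly with distance. The positions of the base stations therefore limit how much data a network can deliver during its lifetime. A large network needs many base stations, and their positions must be chosen together with the routing.

Shi, Hou, and Efrat [21] gave the first guarantee for this problem with capacity as the objective. They reduced the plane to a finite set of candidate sites and solved a linear program (LP) for each choice of $M$ sites. The result is a $(1-\varepsilon)$ approximation, but $M$ appears in the exponent of its running time. To our knowledge, no constant-factor guarantee has been available in polynomial time when $M$ is part of the input.

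The usual tools do not supply one. If each sensor had a fixed throughput, capacity would be submodular in the set of sites and the greedy algorithm would apply. A battery, however, is shared by links of different costs, and such sharing can destroy submodularity. One can instead round an LP relaxation at random. But a route may visit many sensors and fails if any one is overloaded, so the standard analysis loses a factor $O(\log N/\log\log N)$ for $N$ sensors.

This paper has two objectives. The first is to remove both the exponent $M$ and the dependence of the guarantee on $N$. The second is to determine how much any efficient algorithm must lose. Throughout, sensing rates have upper bounds only. Let $W^*$ be the optimal weighted capacity with $M$ base stations and lifetime requirement $T$. We obtain the following guarantees in polynomial time (Theorem 2).

| Base stations | Lifetime | Capacity |
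|---|---|---|
| $M$ | $T$ | $W^*/27$, deterministically |
| $O(M\varepsilon^{-3}\log(2/\varepsilon))$ | $T$ | $(1-\varepsilon)W^*$ in expectation |
| $kM$, for an integer $k\ge1$ | $\varepsilon T/(40k)$ | $(1-e^{-k}-\varepsilon)W^*$ in expectation |

For the second objective, we prove that $1-e^{-k}$ is the best possible fraction for $kM$ base stations under any constant relaxation of lifetime, unless NP is tractable (Theorem 3). The reduction uses sensors in the plane, with weights and energies of polynomial bit length. Thus the third guarantee is tight, and the first is tight up to a constant.

The main idea is a *path swapping technique*. Base stations are interchangeable, so two routes that meet at a sensor may exchange their initial portions. We show that these exchanges can be arranged so that each route, however long, is exposed to only three bad events.

Section 2 states the problem. Section 3 develops the rounding procedure, and Section 4 applies it to base station placement. Section 5 proves the hardness results. Section 6 discusses related work, and Section 7 concludes.

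## 2. Network Model and Base Station Placement Problem

There are $N$ sensors at given points of the plane. Sensor $i$ has energy $e_i>0$, weight $w_i\ge0$, and maximum sensing rate $R_i\ge0$. As in [21], sending one bit over distance $d$ costs
$$c(d)=\alpha+\beta d^n,$$
and receiving one bit costs $\rho$. Here $\alpha,\beta>0$, $\rho\ge0$, and $n\ge2$ is a fixed integer. Interference is not modeled. All data are rational numbers written in binary.

For a set $S$ of base station positions and a lifetime $T$, the *weighted capacity* $W(S,T)$ is the maximum of $\sum_i w_ir_i$ subject to
$$r_i+\sum_{j}f_{ji}=\sum_{j}f_{ij},\qquad T\Big(\rho\sum_j f_{ji}+\sum_j c(d_{ij})f_{ij}\Big)\le e_i,\qquad 0\le r_i\le R_i$$
for every sensor $i$. The variable $f_{ij}\ge0$ is the rate from sensor $i$ to a sensor or base station $j$ at distance $d_{ij}$.

Let $W^*$ be the supremum of $W(S,T)$ over all sets of at most $M$ points. We assume $M\le N$, since one base station at every sensor is optimal.

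The formulation in [21] also has a lower bound on each rate, which we omit. When lower and upper bounds coincide, feasibility alone is the decision version of lifetime maximization, a different problem. Table I collects the main notation.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $\Gamma$ | Finite set of candidate sites |
| $\ell_v(f)$ | Load of $f$ on node $v$ |
| $F_C(S)$ | Best value with sites $S$ and inner loads at most $C$ |
| $x^s,\ y_s$ | LP flow to site $s$, and LP opening of $s$ |
| $K=kM$ | Number of random draws |
| $p_u$ | Probability that option $u$ is selected |
| $x_P$ | Width of lane $P$ |
| $L_u(P)$ | Amount that option $u$ borrows from lane $P$ |
| $\gamma,t,\mu,B$ | Parameters of the analysis |

## 3. A Rounding Procedure Based on Path Swapping

### 3.1. Basic Idea

This section uses no geometry. Consider a directed graph whose nodes are *sources*, *inner nodes*, and *sites*. Sources have no incoming arcs, and the sites, which form a set $\Gamma$, have no outgoing arcs.

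A *flow* is a nonnegative arc vector $f$ that is conserved at the inner nodes. Its value is $\mathrm{val}(f)=\sum_v w_vr_v(f)$, where $r_v(f)$ is the outflow of source $v$ and $w_v\ge0$.

Each source and each inner node has a linear *load*. At a source it is $\ell_v(f)=r_v(f)/R_v$, with $R_v>0$. At an inner node it is
$$\ell_v(f)=\sum_{a\text{ incident to }v}\lambda_{v,a}f_a,\qquad \lambda_{v,a}\ge0 .$$
We apply these formulas to all nonnegative arc vectors, including parts of flows.

For $S\subseteq\Gamma$, let $F_C(S)$ be the largest value of a flow that ends in $S$, has source loads at most $1$, and has inner loads at most $C$. We want to maximize $F_1(S)$ over $|S|\le M$.

**Example 1.** With general link costs, $F_1$ is not submodular. Take three sensors with weights $2,1,1$, unit energies, unit maximum rates, $T=1$, and $\rho=0$. The links $1\to2$, $2\to3$, $3\to a$, and $1\to b$ cost $1$. The link $2\to c$ costs $2$. There are no other links.

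With sites $\{a,c\}$, the value is at most $2(f_{23}+f_{2c})+(1-f_{23})\le2$. Hence $F_1(\{a,c\})=F_1(\{a\})=2$. However, $F_1(\{a,b\})=3$ and $F_1(\{a,b,c\})\ge7/2$. Site $c$ becomes useful only after $b$ is added.

Our relaxation has a number $y_s\ge0$ and a flow $x^s$ ending at $s$ for each site $s$. With $x=\sum_sx^s$, it is
$$\text{maximize }\mathrm{val}(x)\quad\text{subject to}\quad \ell_v(x)\le1,\qquad \ell_v(x^s)\le y_s,\qquad \sum_sy_s\le M, \tag{1}$$
where $v$ ranges over sources and inner nodes and $s$ over sites. This LP has polynomial size. Denote its optimum by $V$.

**Lemma 1.** $V\ge F_1(S)$ whenever $|S|\le M$.

*Proof.* Decompose an optimal flow for $S$ into paths and cycles. Let $x^s$ consist of the paths ending at $s$. Set $y_s=1$ on $S$ and $y_s=0$ elsewhere. ∎

Fix a feasible solution of (1) and an integer $k\ge1$. We make $K=kM$ random *draws*. Each draw is site $s$ with probability $y_s/M$, and is empty with the remaining probability. Let $S$ be the set of sites drawn. We must show that a good flow to $S$ exists.

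An *option* is a pair $u=(j,s)$, where $j$ is a draw and $y_s>0$. It is *selected* if draw $j$ is $s$, which has probability $p_u=y_s/M$. Delete all cycles from each $x^s$, and put $x^u=x^s/K$. Then
$$\sum_ux^u=x,\qquad \ell_v(x^u)/p_u\le1/k. \tag{2}$$

If every selected option sent $x^u/p_u$, the expected flow would be $x$. The difficulty is that one path may meet different options at many different nodes. We remove this difficulty by redistributing the paths before the draws are made.

### 3.2. Path Swapping Technique

We use the following form of Scarf's lemma [19, 2] and include its short proof.

**Lemma 2.** Let a finite set $\Sigma$ be covered by finitely many subsets, called rows. Each row has a bound $b\ge0$ and its own linear order. There are numbers $z_\sigma\ge0$, $\sigma\in\Sigma$, such that:

(i) the sum over each row is at most its bound;

(ii) each $\sigma$ lies in a row in which $z_\sigma$ and the numbers ranked above it sum to exactly the bound.

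*Proof.* Define
$$\Phi(z)_\sigma=\min_{\text{rows containing }\sigma}\ \max\Big\{0,\ b-\sum_{\tau\text{ above }\sigma}z_\tau\Big\}.$$
This is a continuous map of the box $[0,\max b]^\Sigma$ to itself. By Brouwer's theorem it has a fixed point $z$.

In any row with a positive entry, let $\sigma$ be the lowest-ranked such entry. Then $z_\sigma\le b-\sum_{\tau\text{ above }\sigma}z_\tau$, which gives (i). For any $\sigma$, the row attaining the minimum satisfies the reverse inequality. Together with (i), this gives (ii). ∎

**Lanes and swaps.** Decompose each $x^u$ into simple paths from sources to its site. Each such path is a *lane* $P$, with *owner* $u$ and *width* $x_P>0$. Lanes of different options are distinct objects even when they follow the same path.

A *swap* is an unordered pair of lanes whose owners belong to different draws, together with an inner node common to both lanes. Fix $\gamma>0$ and apply Lemma 2 to the set of swaps, with two kinds of rows.

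- The *width row* of lane $P$ contains all swaps involving $P$ and has bound $x_P$. Swaps at nodes later on $P$ are ranked higher. Ties are broken arbitrarily.
- The *loan row* of $(P,u)$ is defined when $u$ and the owner of $P$ belong to different draws. It contains all swaps between $P$ and a lane owned by $u$, and has bound $\gamma p_ux_P$. Its order is arbitrary.

Let $L_u(P)$ be the sum of $z_\sigma$ over the loan row of $(P,u)$, or zero if that row is undefined. Then
$$L_u(P)\le\gamma p_ux_P,\qquad \sum_uL_u(P)\le x_P. \tag{3}$$
We say that $u$ *saturates* $P$ if $L_u(P)=\gamma p_ux_P$.

**Strands.** A swap $\sigma$ of lanes $P,P'$ at node $v$ produces two *strands*, each of amount $z_\sigma$. The first belongs to the owner of $P$. It follows $P'$ from its source to $v$, and then $P$ from $v$ to its site. We call these two portions its *borrowed part* and its *own part*. We call $P$ its *own lane* and $v$ its *junction*. The second strand is defined by exchanging $P$ and $P'$.

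Each lane $P$ also has a *residual strand*, which belongs to the owner of $P$ and has amount $x_P-\sum_{\sigma\text{ involving }P}z_\sigma$. Its own part is all of $P$, it has no borrowed part, and its junction is the source of $P$.

We discard strands of amount zero. A strand may repeat a node or an arc, and repetitions are counted in its load. Let $\hat x^u$ be the flow formed by the strands of $u$. It ends at the site of $u$.

**Claim 1.** We have $\sum_u\hat x^u=x$. In $\hat x^u/p_u$, the own parts put load at most $1/k$ on any node, and the borrowed parts put load at most $\gamma$.

*Proof.* Fix an arc of a lane $P$. Each swap involving $P$ uses this arc of this lane exactly once, with amount $z_\sigma$. It does so as an own part if the arc follows the junction, and as a borrowed part otherwise. The residual strand brings the total to $x_P$. This proves the first assertion.

It also shows that the own parts of $u$ sum to at most $x^u$ on every arc, so (2) bounds their load. The borrowed parts of $u$ use at most $L_u(P)\le\gamma p_ux_P$ of each lane $P$. They therefore sum to at most $\gamma p_ux$, and $\ell_v(x)\le1$. ∎

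The next claim explains the choice of order in the width rows.

**Claim 2.** Suppose the own parts of two strands both contain an arc entering the inner node $v$, and their owners belong to different draws. Then the owner of one strand saturates the own lane of the other.

*Proof.* Let $P,P'$ be the own lanes, and let $\sigma$ be their swap at $v$. The first strand has positive amount. It is either residual or comes from a swap strictly before $v$ on $P$. Hence the swaps of $P$ at $v$ and at later nodes sum to less than $x_P$.

These swaps include $\sigma$ and everything ranked above it in the width row of $P$. That row therefore cannot be the one given by Lemma 2(ii) for $\sigma$. The same holds for the width row of $P'$. So one of the two loan rows containing $\sigma$ meets its bound. ∎

**Three tests.** Now make the draws and form the flow
$$X=\sum_{u\text{ selected}}\hat x^u/p_u .$$
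Fix an integer $t\ge0$ and a number $\mu>0$, and put
$$B=\mu+(2t+1)/k .$$
A strand of a selected option *survives* if it passes all of the following tests.

- **(T1)** At most $t$ selected options saturate its own lane.
- **(T2)** If it borrows from a lane $P'$, then $\sum_{u\text{ selected}}L_u(P')/p_u\le\mu x_{P'}$.
- **(T3)** Its junction $v$ satisfies $\ell_v(X)\le B$.

Let $Y\le X$ be the flow consisting of the surviving strands, at the rates they have in $X$. Although each strand checks the load at only one node, the tests protect every node.

**Claim 3.** For every outcome of the draws, $\ell_v(Y)\le B$ at every source and inner node $v$.

*Proof.* This is immediate if $\ell_v(X)\le B$. Otherwise, by (T3), no surviving strand has junction $v$.

By (T2), the surviving borrowed parts use at most $\mu x_{P'}$ of each lane $P'$. They sum to at most $\mu x$ and put load at most $\mu$ on $v$.

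A surviving own part that contains $v$ does not start there, so it enters $v$. In particular, there is none if $v$ is a source. Let $U$ be the set of owners of such strands, and choose one such strand for each $u\in U$, with own lane $P_u$.

Distinct selected options belong to different draws. By Claim 2, for every pair $u,u'$ in $U$, either $u$ saturates $P_{u'}$ or $u'$ saturates $P_u$. By (T1), each $P_u$ is saturated by at most $t$ members of $U$. Thus
$$|U|(|U|-1)/2\le t|U|,$$
and $|U|\le2t+1$. By Claim 1, the own parts of each member of $U$ put load at most $1/k$ on $v$. The total load is at most $\mu+(2t+1)/k$. ∎

**Claim 4.** Suppose the draws are pairwise independent. Fix a strand and condition on the selection of its owner. The strand survives unless
$$Z_1\ge\gamma(t+1),\qquad Z_2>\mu-\gamma,\qquad\text{or}\qquad Z_3>\mu-\gamma+2t/k. \tag{4}$$
Here each $Z_i$ has conditional mean at most $1$ and is a sum of nonnegative terms, one determined by each of the other draws. The terms of $Z_1$ and $Z_2$ are at most $\gamma$, and those of $Z_3$ are at most $\gamma+1/k$.

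*Proof.* Let the strand have own lane $P$ and junction $v$, and let $P'$ be the lane it borrows from. With sums over the selected options $u$ of the other draws, define
$$Z_1=\sum_u\gamma\,\mathbf 1[u\text{ saturates }P],\qquad Z_2=\sum_u\frac{L_u(P')}{p_ux_{P'}},\qquad Z_3=\sum_u\frac{\ell_v(\hat x^u)}{p_u}.$$
For a residual strand, set $Z_2=0$. The bounds on the terms follow from (3) and Claim 1.

Under the conditioning, each option $u$ of another draw is still selected with probability $p_u$. If $u$ saturates $P$, then $\gamma p_u=L_u(P)/x_P$. Hence (3) gives $\mathbb EZ_1\le1$ and $\mathbb EZ_2\le1$. Claim 1 gives $\mathbb EZ_3\le\ell_v(x)\le1$.

The strand's owner does not saturate $P$. It contributes at most $\gamma x_{P'}$ to the sum in (T2), and at most $\gamma+1/k$ to $\ell_v(X)$. So failure of a test implies the corresponding event in (4). ∎

Let $\theta$ be an upper bound, valid for every strand, on the conditional probability of (4). Each strand leaves exactly one source, once. Therefore, for each source $v$,
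$$\mathbb E\,r_v(X)=r_v(x),\qquad \mathbb E\,r_v(Y)\ge(1-\theta)\,r_v(x). \tag{5}$$

### 3.3. Complete Procedure

**Procedure 1.**

- **Phase 1.** Choose a finite set $\Gamma$ of sites and express the problem in the form of Section 3.1.
- **Phase 2.** Solve the LP (1).
- **Phase 3.** Make $kM$ draws, each equal to $s$ with probability $y_s/M$.
- **Phase 4.** Compute an optimal flow to the set $S$ of drawn sites by solving one more LP.

The swaps serve only to prove that the last LP has a good solution. The procedure never computes them.

**Theorem 1.** For every feasible solution of (1), the set $S$ satisfies the following.

(a) If $k=1$ and the draws are pairwise independent, then $\mathbb EF_1(S)\ge\mathrm{val}(x)/26$.

(b) If the draws are independent, $0<\varepsilon\le1/3$, and $k\ge30\varepsilon^{-3}\ln(1/\varepsilon)$, then $\mathbb EF_1(S)\ge(1-6\varepsilon)\mathrm{val}(x)$.

(c) If the draws are independent and $0<\varepsilon\le1$, then $\mathbb EF_{8k/\varepsilon}(S)\ge(1-e^{-k}-4\varepsilon)\mathrm{val}(x)$.

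*Proof.* By Claim 3, all loads of $Y/B$ are at most $1$. Thus (5) gives
$$\mathbb EF_1(S)\ge(1-\theta)\,\mathrm{val}(x)/B. \tag{6}$$

(a) Take $\gamma=4$, $t=0$, and $\mu=12$, so that $B=13$. By Markov's inequality, the events in (4) have probabilities at most $1/4$, $1/8$, and $1/8$. Apply (6) with $\theta=1/2$.

(b) Take $\gamma=\varepsilon^2/(6\ln(1/\varepsilon))$, $t=\lfloor2/\gamma\rfloor$, and $\mu=1+2\varepsilon$. Then $\gamma\le\varepsilon$ and $k\ge5/(\varepsilon\gamma)$. It follows that $1/k\le\gamma$ and $B\le1+3\varepsilon$.

All thresholds in (4) are at least $1+\varepsilon$. Each $Z_i$ is a sum of independent terms in $[0,2\gamma]$ with mean at most $1$. The Chernoff bound gives
$$\Pr[Z_i\ge1+\varepsilon]\le\exp\big(-\varepsilon^2/(6\gamma)\big)=\varepsilon .$$
So we may take $\theta=3\varepsilon$ in (6), and $(1-3\varepsilon)/(1+3\varepsilon)\ge1-6\varepsilon$.

(c) Take $\gamma=\varepsilon/k$, $t=\lfloor2/\gamma\rfloor$, and $\mu=3$. Then $t\ge k/\varepsilon$ and $B\le4+4/\varepsilon\le8/\varepsilon$.

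A sum of independent terms in $[0,b]$ with mean at most $1$ has variance at most $b$. The variances of $Z_1,Z_2,Z_3$ are thus at most $\gamma$, $\gamma$, and $2/k$. Their thresholds in (4) are at least $2$, $2$, and $2+2/\varepsilon$. By Chebyshev's inequality, each event has probability at most $\gamma$. We may take $\theta=3\varepsilon/k$.

The flow $kY$ has inner loads at most $8k/\varepsilon$. At each source whose load exceeds $1$, scale down the strands starting there until the load equals $1$. This increases no load. The resulting load of source $v$ is
$$\min\{1,k\ell_v(Y)\}\ \ge\ \min\{1,k\ell_v(X)\}-k\big(\ell_v(X)-\ell_v(Y)\big).$$
Write $\xi=\ell_v(x)\le1$. By (5), the subtracted term has mean at most $3\varepsilon\xi$.

By Claim 1, $k\ell_v(X)$ is a sum of independent variables $A_j\in[0,1+\varepsilon]$ with total mean $k\xi$. Hence
$$\mathbb E\min\Big\{1,\sum_jA_j\Big\}\ge1-\prod_j\Big(1-\frac{\mathbb EA_j}{1+\varepsilon}\Big)\ge1-e^{-k\xi/(1+\varepsilon)}\ge\frac{(1-e^{-k})\,\xi}{1+\varepsilon},$$
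where the last step uses concavity. The expected load of $v$ is therefore at least $(1-e^{-k}-4\varepsilon)\xi$. Multiply by $w_vR_v$ and sum over the sources. ∎

**Remark 1.** Theorem 1 allows arbitrary link costs, missing links, and any finite list of permitted sites. A link capacity is modeled by a node that subdivides the link. A nondecreasing concave piecewise linear utility of a sensor's rate, with value zero at zero, is modeled by one source per linear piece.

## 4. Approximation Algorithms for Maximizing Weighted Network Capacity

### 4.1. Phases 1 and 2

We discretize the plane with geometrically growing grids, following the approach of [10, 21]. Lemma 4 in the appendix gives, for any $0<\delta<1$, a set $\Gamma$ of polynomial size with the following property. Any base station can be moved to a point of $\Gamma$ while each sensor's cost of reaching it grows by a factor of at most $1+\delta$. If link costs are irrational, we round them up to rationals, losing another factor of at most $1+\delta$.

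Each sensor $i$ becomes an inner node whose load is its energy consumption over time $T$, divided by $e_i$. If $R_i>0$, we attach a source with weight $w_i$ and bound $R_i$, through an arc that puts no load on $i$. An inner load of $C$ then corresponds to lifetime $T/C$, so
$$W(S,T/C)\ge F_C(S).$$

Take any placement of $M$ base stations, move it to $\Gamma$, and divide its flow by $(1+\delta)^2$. The resulting flow has all loads at most $1$. By Lemma 1,
$$V\ge(1-2\delta)W^*. \tag{7}$$

### 4.2. Phases 3 and 4

**Theorem 2.** For the problem of Section 2, an integer $k\ge1$, and $0<\varepsilon<1$, the following placements can be computed in time polynomial in the input length, $k$, and $1/\varepsilon$.

(a) Deterministically, a set $S$ of at most $M$ base stations with $W(S,T)\ge W^*/27$.

(b) A random set $S$ of $O(M\varepsilon^{-3}\log(2/\varepsilon))$ base stations with $\mathbb E\,W(S,T)\ge(1-\varepsilon)W^*$.

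(c) A random set $S$ of at most $kM$ base stations with $\mathbb E\,W(S,\varepsilon T/(40k))\ge(1-e^{-k}-\varepsilon)W^*$.

*Proof.* For (b), combine (7) for $\delta=\varepsilon/14$ with Theorem 1(b) for error $\varepsilon/7$. For (c), combine (7) for $\delta=\varepsilon/10$ with Theorem 1(c) for error $\varepsilon/5$.

For (a), take $\delta=1/100$ and a prime $q$ between $100M|\Gamma|$ and $200M|\Gamma|$. Round each $y_s$ down to a multiple $y'_s$ of $M/q$, and scale $x^s$ in proportion. The solution remains feasible.

When $y_s>0$, the flow $x^s/y_s$ has all loads at most $1$, so its value is at most $V$ by Lemma 1. The rounding therefore loses at most $|\Gamma|(M/q)V\le V/100$.

Assign $qy'_s/M$ distinct residues modulo $q$ to each site $s$, and call the other residues empty. For uniform $(a,b)\in\mathbb Z_q^2$, let draw $j$ be the site assigned to $aj+b$, for $1\le j\le M$. These draws have the required distribution and are pairwise independent.

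Try all $q^2$ pairs and keep the best placement. By Theorem 1(a) and (7), its capacity is at least $0.99\cdot0.98\,W^*/26\ge W^*/27$. ∎

## 5. Hardness of Approximating Weighted Network Capacity

We reduce from set cover. Each element receives its own network of relays, leading to the sites of the sets that contain it. These networks must cross in the plane, and a radio link cannot be forbidden. We keep them apart by giving them very different data rates. The symbols introduced in this section are local to it.

**Lemma 3.** Fix $\alpha,\beta,\rho,n$ as in Section 2 and an integer $C\ge1$. Given sets $A_1,\dots,A_J\subseteq\{1,\dots,m\}$, one can construct in polynomial time a sensor network with $\sum_iw_iR_i=m$, and points $s_1,\dots,s_J$, such that:

(i) for every index set $I$, $\;W(\{s_j:j\in I\},1)\ge|\bigcup_{j\in I}A_j|$;

(ii) from any set $S$ of $K$ rational points, one can compute in polynomial time at most $K$ of the sets whose union has at least $W(S,1/C)-K-1$ elements.

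*Proof.* **Layout.** Let $g\le1/16$ be a power of $1/4$, and let $\eta\le g$ be a power of $1/2$. Both are chosen below. Put $s_j=(3m^2j,0)$.

Element $a$ has a horizontal *bus* from $(0,a)$ to $(3m^2(J+1),a)$. For each $j$ with $a\in A_j$, it also has a *leg*
$$\{(3m^2j+ay,\ y):\ g^a\le y\le a\}.$$
This leg ends on bus $a$ and crosses each bus $b<a$ at an integer point. All legs of set $j$ lie in the strip $3m^2j\le x\le3m^2j+m^2$. Different strips are at least $2$ apart.

The sensors of element $a$ are the following.

- On its bus, there is a relay at each abscissa that is a multiple of $\eta$. We omit those at distance less than $g$ from a crossing with a leg of a larger element. The two relays at distance exactly $g$ from such a crossing are *gap relays*.
- On each of its legs, there is a relay at each ordinate $y\in[g^a,a)$ that is a multiple of $\eta2^{\lfloor\log_2y\rfloor}$. The lowest one is a *terminal*.
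- One *data sensor* lies at $(0,a)$, at the same point as a bus relay.

Sensors other than gap relays and terminals are *ordinary*. Give each sensor $v$ a *hop* $h_v$ and a *reach* $D_v$ as follows.

| Sensor of element $a$ | $h_v$ | $D_v$ |
|---|---|---|
| Ordinary, at ordinate $y$ | $2m\eta y$ | $gy/(2m^2)$ |
| Gap relay | $2g$ | $\sqrt g$ |
| Terminal | $2mg^a$ | $g^{a-1/2}$ |

All reaches are at most $1/4$. If $a\in A_j$, data can travel along bus $a$, down its leg, and to $s_j$, with each relay $v$ transmitting over distance at most $h_v$.

**Separation.** We claim that a sensor $v$ of element $a$ is at distance at least $D_v$ from every sensor of an element $b<a$.

If $v$ is on bus $a$, the ordinates differ by at least $1$. If $v$ is a terminal, they differ by at least $g^{a-1}-g^a\ge g^{a-1/2}$.

Otherwise $v$ is an ordinary leg relay at an ordinate $y\le m$. Legs in other strips are at distance at least $2$. A leg of $b$ in the same strip is at distance at least $(a-b)y/\sqrt{1+b^2}\ge y/(2m)$. Because of the gap, each sensor on bus $b$ is at distance at least $g/\sqrt{1+a^2}\ge g/(2m)$ from the line carrying $v$'s leg. Each of these bounds is at least $D_v$, which proves the claim.

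**Parameters.** An element has at most $2mJ$ gap relays, $J$ terminals, and $H/\eta$ ordinary sensors, where $H$ is polynomial in $m$, $J$, and $\log(1/g)$. Summing over its sensors gives
$$\sum_v(h_v/D_v)^2\le12m^2Jg+16m^6H\eta/g^2 .$$
Choose first $1/g$ and then $1/\eta$, both polynomially large, so that this is at most
$$\zeta=\frac{\beta}{2mC(\alpha+\beta+\rho)}<1 .$$
Since $n\ge2$, we also have $\sum_v(h_v/D_v)^n\le\zeta$.

Now scale all lengths by a common factor so that every hop is at least $1$. Put
$$E_v=\rho+\alpha+\beta h_v^n\le(\alpha+\beta+\rho)h_v^n,\qquad Q=\Big\lceil\frac{2mC}{\alpha}\sum_{\text{all }v}E_v\Big\rceil .$$
A relay $v$ of element $a$ has energy $Q^{-a}E_v$, weight $0$, and maximum rate $0$. The data sensor has energy $Q^{-a}\alpha$, weight $Q^a$, and maximum rate $Q^{-a}$. The number of sensors and all bit lengths are polynomial.

**Proof of (i).** Each covered element $a$ sends rate $Q^{-a}$ along its bus and one leg. Every sensor on this route has enough energy for lifetime $1$. The element contributes $1$ to the capacity.

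**Proof of (ii).** A base station *touches* element $a$ if its distance from some sensor $v$ of $a$ is less than $D_v$. Before scaling, reaches were at most $1/4$, buses at least $1$ apart, and strips at least $2$ apart. So one base station touches only elements of a single set $A_j$ and at most one further element. Choose that set for each base station. It remains to show that all untouched elements together contribute at most $1$ to $W(S,1/C)$.

Let $a$ be untouched. Each route from its data sensor leaves the sensors of $a$ along some link. If this link goes from $v$ to a base station or to a sensor of a smaller element, its length is at least $D_v$. The total rate on such links is at most
$$\sum_{v\text{ of }a}\frac{CQ^{-a}E_v}{\beta D_v^n}\le\frac{CQ^{-a}(\alpha+\beta+\rho)\zeta}{\beta}=\frac{Q^{-a}}{2m}.$$

Otherwise the route passes through a sensor of a larger element. Each transmitted bit costs at least $\alpha$, so these sensors together transmit at a rate of at most
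$$\frac{CQ^{-a-1}}{\alpha}\sum_{\text{all }v}E_v\le\frac{Q^{-a}}{2m}.$$
Element $a$ thus contributes at most $1/m$. ∎

We use two known results. Dinur and Steurer [9], strengthening Feige [11], proved that for every fixed $\delta>0$, set cover on $m$ elements is NP-hard to approximate within $(1-\delta)\ln m$.

Manurangsi [14, Corollary 2] proved the following under the randomized Gap Exponential Time Hypothesis (Gap-ETH). Suppose $M$ sets are promised to cover all elements. For any fixed $\delta>0$ and any function $f$, no algorithm finds $M$ sets covering a fraction $1-1/e+\delta$ in time $f(M)\,|I|^{o(M)}$, where $|I|$ is the input length.

**Theorem 3.** Fix $\alpha,\beta,\rho,n$ as in Section 2, integers $k,C\ge1$, and $\delta>0$. Suppose an algorithm places at most $kM$ base stations, on every instance, so that
$$W(S,T/C)\ge(1-e^{-k}+\delta)W^* .$$

(a) If it is deterministic and runs in polynomial time, then $\mathrm P=\mathrm{NP}$. If it is randomized, runs in polynomial time, and meets the bound in expectation, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

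(b) If $k=1$ and it runs in time $f(M)\,|I|^{o(M)}$, then Gap-ETH fails.

*Proof.* We may assume $\delta<e^{-k}$. Consider a set system with $m_0$ elements that can be covered by $M$ sets. Replace each element by $\lceil2(kM+1)/\delta\rceil$ copies, giving $m$ elements, and apply Lemma 3 with $T=1$. Then $W^*=m$.

The algorithm and Lemma 3(ii) yield at most $kM$ sets that cover at least
$$(1-e^{-k}+\delta)m-kM-1\ge(1-e^{-k}+\delta/2)m$$
copies. These sets cover the same fraction of the original elements. For $k=1$, this proves (b).

For (a), write $e^{-k}-\delta/2=e^{-k/(1-\delta')}$, where $0<\delta'<1$. Repeat the construction on the uncovered elements. After at most $1+(1-\delta')(\ln m_0)/k$ rounds, none remains. The resulting cover has at most
$$M\big(k+(1-\delta')\ln m_0\big)$$
sets. Trying every $M$ approximates set cover within $(1-\delta'/2)\ln m_0$ for all large $m_0$, which is NP-hard.

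For a randomized algorithm, note that the capacity always lies in $[0,m]$. The best of polynomially many runs is therefore at least the expectation minus $\delta m/2$, with high probability. The argument then applies with $\delta/2$ in place of $\delta$. ∎

**Remark 2.** When $C=1$, the energy of each data sensor already enforces its rate bound, and the relays have weight zero. The hardness then also holds with a common maximum rate for all sensors. Taking $k=C=1$ shows that no polynomial-time approximation scheme exists unless $\mathrm P=\mathrm{NP}$. It also shows that, under Gap-ETH, the exponent $M$ in enumerating placements cannot be reduced to $o(M)$ for approximation schemes for our problem.

## 6. Related Work

Bogdanov, Maneva, and Riesenfeld [5] proved that base station positioning is NP-complete in a model where a fixed layout is evaluated by maximum flow. Efrat, Har-Peled, and Mitchell [10] gave an approximation scheme for lifetime with one base station, a problem also studied by Shi and Hou [20]. Arkin et al. [4] considered routes with few hops.

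The closest work is that of Shi, Hou, and Efrat [21], which treats both lifetime and weighted capacity with several base stations. We take the energy model, the capacity objective, and the idea of a finite search space from that line of work. Our procedure replaces the enumeration of $M$-tuples.

With fixed arc or node capacities, maximum flow is submodular in the set of sinks [15], so the greedy algorithm achieves $1-1/e$ [16]. Fleischer [12] established submodularity for generalized flows. Example 1 shows that this property does not extend to shared energy budgets. Andreev et al. [3] studied the covering version with fixed capacities. Charikar et al. [6] used relaxations with a separate flow for each candidate site in middlebox placement, where their rounding for directed networks loses a logarithmic factor.

Sampling from an LP and then repairing the result is the method of randomized rounding [18] and contention resolution [7]. Theorem 1(a) implies a constant bound on the correlation gap [1] of $F_1$. Gupta et al. [13] obtained contention resolution schemes under pairwise independence for several classes of matroids. Our feasible sets need not be matroids, and the repair changes the routes.

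Splicing one family of paths into another goes back at least to Pym's linkage theorem [17], and stable matchings have been used for such splicing [8]. Lemma 2 is a special case of Scarf's lemma [19, 2]. What is new here is the use of loan bounds proportional to the sampling probabilities, together with the counting argument in Claim 3. These make the rounding loss independent of route length.

## 7. Conclusions

We have shown that weighted capacity, without lower bounds on the rates, can be approximated within a constant factor in polynomial time for any number of base stations. A constant multiple of $M$ base stations brings the expected capacity within any fixed error of the $M$-station optimum. When lifetime may be relaxed by a sufficiently large constant, the approximation threshold for $kM$ base stations is $1-e^{-k}$.

Some gaps remain. With exactly $M$ base stations and the full lifetime, the best ratio lies between $1/27$ and $1-1/e$. For ratio $1-\varepsilon$ at the full lifetime, the necessary multiple of $M$ lies between $\ln(1/\varepsilon)$ and $O(\varepsilon^{-3}\log(2/\varepsilon))$. Our hardness proof needs widely varying weights, so better guarantees may be possible when all weights are equal.

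## Appendix

**Lemma 4.** For $0<\delta<1$, one can compute a set $\Gamma$ of rational points in time polynomial in the input length and $1/\delta$, with the following property. For every point $p$ there is $\hat p\in\Gamma$ such that $c(\|i-\hat p\|)\le(1+\delta)\,c(\|i-p\|)$ for all sensors $i$.

*Proof.* Projection onto the convex hull of the sensors increases no distance to a sensor, so we may assume that $p$ lies in this hull. Let $\Delta$ be a rational upper bound on its diameter. Put $d_0=\min\{1,\alpha/\beta\}$ and $\vartheta=\delta/(2n)$. Note that $\beta d_0^n\le\alpha$.

The set $\Gamma$ contains every sensor position $i$. For every $i$ and every $D=2^j\vartheta d_0\le\Delta$ with integer $j\ge0$, it also contains the points
$$i+\vartheta D\,(a,b),\qquad a,b\in\mathbb Z,\quad |a|,|b|\le\lceil2/\vartheta\rceil .$$
This set has polynomial size.

Let $i$ be the sensor nearest to $p$, at distance $d\le\Delta$. If $d<\vartheta d_0$, take $\hat p=i$. Otherwise choose $D$ with $D\le d<2D$, and let $\hat p$ be the nearest point of the corresponding grid. Then $\|p-\hat p\|\le\vartheta d$.

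Consider any sensor at distance $d'\ge d$ from $p$, and put $D'=\max\{d_0,d'\}$. In both cases $\|p-\hat p\|\le\vartheta D'$. Also $\beta D'^{\,n}\le c(d')$. By convexity of the $n$-th power,
$$c(d'+\vartheta D')-c(d')\le\beta\big((1+\vartheta)^n-1\big)D'^{\,n}\le(e^{\delta/2}-1)\,c(d')\le\delta\,c(d').\qquad∎$$
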